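# How Much Flooding Does a Robust Network Coding Subgraph Need?

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how much traffic a network coding subgraph must carry to perform nearly as well as flooding when link loss rates are unknown. The network is directed, with one source and capacitated point-to-point links. Subgraphs are fractional, and throughput is measured by max-flow. For every demand $D$ and every $\beta\ge1$, we construct a subgraph that sends packets into each node at total rate at most $\beta D$. Whenever all link success probabilities are at least $p\in(0,1)$, this subgraph gives every sink at least a fraction $1-(1-p)\beta^{-p/(1-p)}$ of its flooding throughput, capped at $D$. The bound does not depend on the network size, and it is the best possible for every $p$ and $\beta$. The subgraph does not depend on $p$, and it also attains an optimal additive guarantee when links may fail completely. It is computed in polynomial time when the capacities, $D$ and $\ln\beta$ are rational. The underlying result extends the fractional form of Lovász's flame theorem to uncertain capacities.**

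## I. Introduction

Network coding achieves the max-flow rate from a source to each of its sinks [1]. It does so over lossy links even when the intermediate nodes do not know the loss rates [2]. The remaining design choice is the subgraph, which specifies the rate at which packets are injected on each link [3]. Chang, Ho, and Effros [4] considered the case in which the subgraph is fixed before the loss rates are revealed. They proved that optimizing it against a polyhedral uncertainty set is coNP-hard.

One subgraph has the best throughput in every scenario: flooding, which uses every link at full capacity. A budget is imposed in [4] to exclude this solution. In this paper, we ask how much of flooding is actually needed. A flooded node may have arbitrarily many active incoming links, and any of them may become important when the loss rates change. Can the traffic into every node be reduced to a constant multiple of the demand, with little loss of throughput in any scenario?

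For known capacities, the answer is classical. Lovász showed that every rooted digraph has a subgraph, now called a flame, that preserves all connectivities from the root and in which each in-degree equals the corresponding connectivity [5]. Joó proved a capacitated version with a strongly polynomial algorithm [6]. For $K$ link failures, Baswana *et al.* showed that in-degree $2^K$ suffices to preserve reachability from the source [7]. Lokshtanov *et al.* extended this to flows of value up to $D$ in unit-capacity networks [8]. Bansal *et al.* obtained the in-degree bound $D2^K$, showed that it is tight up to a constant factor, and also treated integer capacity decrements of total size $K$ [9].

These results do not answer our question. Uncertain loss rates affect all links at once, so the total decrement is unbounded. In fact, we show that no bound independent of the network allows the throughput to be preserved exactly. Approximate preservation raises a further difficulty. The constructions in [6], [7], [9] thin the network one node at a time and rely on each step being lossless, whereas a small loss at every step could accumulate over the network.

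We are not aware of earlier work on this question. Our contribution is the exact worst-case trade-off. If every success probability is at least $p$ and the rate into each node is limited to $\beta\ge1$ times the demand, then the fraction of the demand-capped flooding throughput that must be given up is

$$\varepsilon(p,\beta)=(1-p)\,\beta^{-p/(1-p)}. \tag{1}$$

One fractional subgraph attains this bound for all $p$, all sinks and all scenarios simultaneously. We also determine the exact additive trade-off when links may fail completely. The construction for a single node is a continuous-time version of the iterated farthest minimum cuts of [7], [9], and our lower bound refines the tree examples of those papers. The main new step is a comparison between the process for a node and the process for a set of nodes. It shows that losses at different nodes do not accumulate.

Section II defines the model. Section III proves the lower bounds, and Section IV gives the matching construction. Section V evaluates the trade-off and applies it to the problems of [4]. Section VI concludes with some open questions.

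## II. Network Model and Problem Formulation

We use the link formulation of [4]. The network is a directed graph $\mathcal G=(\mathcal N,\mathcal E)$ with $m$ nodes, a source $s$, and finite link capacities $cap(l)\ge0$. Cycles and parallel links are allowed. Let $V=\mathcal N\setminus\{s\}$. For $X\subseteq V$, let $\partial X$ be the set of links entering $X$, and write $\partial v$ for $\partial\{v\}$.

Products of vectors are taken entrywise, and a vector evaluated on a set denotes the sum of its entries there. For a vector $u\ge0$ on the links, the max-flow from $s$ to $t\in V$ is

$$\mathrm{mf}_t(u)=\min\{u(\partial X):t\in X\subseteq V\}.$$

We repeatedly use the submodularity of cuts:

$$u(\partial X)+u(\partial X')\ge u(\partial(X\cap X'))+u(\partial(X\cup X')). \tag{2}$$

The variables and performance measures are the following.

- A *subgraph* is a real vector $k$ with $0\le k\le cap$, chosen first. *Flooding* is the subgraph $k=cap$.
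- A *scenario* is a vector $w\in[0,1]^{\mathcal E}$ of link success probabilities, revealed afterwards.
- The *throughput* to a sink $t$ is $R_t(k,w)=\mathrm{mf}_t(kw)$.
- The *load* of a node $v\in V$ is $k(\partial v)$. Links entering $s$ are useless and can be given rate zero.
- The *rate of lost packets* is $L(k,w)=\sum_l k(l)(1-w(l))$.

Given a demand $D>0$ and numbers $\beta\ge1$ and $0<p<1$, we seek a subgraph satisfying

$$
\begin{aligned}
&k(\partial v)\le\beta D, &&\forall v\in V,\\
&R_t(k,w)\ge(1-\varepsilon)\min\{D,R_t(cap,w)\}, &&\forall t\in V,\ \forall w\in[p,1]^{\mathcal E},
\end{aligned}
\tag{3}
$$

with $\varepsilon$ as small as possible. Since (3) compares $k$ with flooding in each scenario separately, a solution serves every uncertainty set $W\subseteq[p,1]^{\mathcal E}$.

For a single sink, the problem is easy if flooding meets the demand with all links at their worst: one keeps an acyclic flow of value $D/p$. The difficult case arises when the demand can be met only by exploiting whichever links turn out to be good.

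## III. Limits of Bounded-Load Subgraphs

Both lower bounds use one family of acyclic networks with a single sink $t$ and demand $D=1$. Fix $0\le p<1$ and $\beta\ge1$. For an integer $N\ge2$, put

$$\alpha=\frac1{N-1+p},\qquad d=\left\lfloor\frac{N\ln\beta}{1-p}\right\rfloor.$$

The network $\mathcal G_N$ has a link of capacity $1$, at level $0$, from $s$ to the root of a complete $N$-ary out-tree of depth $d$. Each of the $N^j$ links at level $j$ has capacity $\alpha^j$. We call the links at levels $0,\dots,d$ *tree links*. Each leaf is joined to $t$ by $N$ parallel *exit links* of capacity $\alpha^d$. The *children* of a tree link are the $N$ links leaving its head.

Let $W_N$ consist of the scenarios $w=p+(1-p)g$ with $g\in[0,1]^{\mathcal E}$ such that

- $g=1$ on the link at level $0$;
- $g$ sums to $(N-1)g(l)$ over the children of each link $l$ at a level $j<d$;
- $g$ sums to $g(l)$ over the children of each link $l$ at level $d$.

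Thus $W_N$ is the box $[p,1]^{\mathcal E}$ intersected with linear equations.

**Lemma 1.** *In $\mathcal G_N$, we have $R_t(cap,w)=1$ for every $w\in W_N$.*

*Proof:* Under flooding, a tree link $l$ at level $j$ can deliver $\alpha^j(p+(1-p)g(l))$. If $j<d$, its children can together deliver

$$\alpha^{j+1}\big(Np+(1-p)(N-1)g(l)\big).$$

Both expressions are affine in $g(l)$. They agree at $g(l)=1$, and the second is at least the first at $g(l)=0$ because $N\alpha\ge1$. If $j=d$, the children can deliver $\alpha^d(Np+(1-p)g(l))$, which is again enough. Hence every tree node can forward all that it receives. The link at level $0$ delivers exactly $1$. ■

### A. Bounded Loss Rates

**Theorem 1.** *Let $0<p<1$, $\beta\ge1$ and $\delta>0$. For all sufficiently large $N$, every subgraph $k$ of $\mathcal G_N$ with $k(\partial t)\le\beta$ satisfies*

$$\min_{w\in W_N}R_t(k,w)\le1-\varepsilon(p,\beta)+\delta.$$

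*In particular, (3) cannot be met in all networks with any $\varepsilon<\varepsilon(p,\beta)$.*

*Proof:* We mark links as good or bad at random. The link at level $0$ is good. A good link at a level $j<d$ has one uniformly chosen bad child and $N-1$ good children. A good link at level $d$ has one uniformly chosen good child and $N-1$ bad children. All children of bad links are bad. Setting $w=1$ on good links and $w=p$ on bad links gives a scenario in $W_N$.

Let $A=(N\alpha)^d$ and $Q=((N-1)\alpha)^d$. Each link at level $d$ is good with probability $Q/A$. Consider the cut $C$ whose source side consists of $s$ and the heads of the good tree links. It contains the bad tree links with a good parent and all exit links with a good parent.

The tree links of $C$ deliver at most

$$\sum_{j=1}^d(N-1)^{j-1}p\,\alpha^j=\sum_{j=1}^d\Big[((N-1)\alpha)^{j-1}-((N-1)\alpha)^j\Big]=1-Q.$$

An exit link belongs to $C$ with probability $Q/A$. Given that it does, its expected success probability is at most $p+1/N$. The exit links have total rate at most $\beta$, so

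$$\mathbb E\,(kw)(C)\le1-Q+\frac{\beta Q}{A}\Big(p+\frac1N\Big). \tag{4}$$

As $N\to\infty$,

$$A=\Big(1-\frac{1-p}N\Big)^{-d}\to\beta,\qquad Q=A\Big(1-\frac1N\Big)^d\to\beta^{-p/(1-p)}.$$

The right side of (4) therefore tends to $1-\varepsilon(p,\beta)$. Since $R_t(k,w)\le(kw)(C)$, some scenario satisfies the claimed bound. The last assertion follows from Lemma 1. ■

Since $\varepsilon(p,\beta)>0$ for every $\beta$, no load bound independent of the network can match flooding exactly.

### B. Link Failures

If success probabilities may vanish, no multiplicative guarantee is possible. We then compare the loss of throughput with the rate of lost packets.

**Theorem 2.** *Let $\beta\ge1$ and $0\le c<1/(1+\ln\beta)$, and construct $\mathcal G_N$ with $p=0$. For all sufficiently large $N$ and every subgraph $k$ with $k(\partial t)\le\beta$, there is a scenario $w'\in\{0,1\}^{\mathcal E}$ such that*

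$$R_t(cap,w')=1\quad\text{and}\quad R_t(k,w')<1-c\,L(k,w').$$

*Proof:* Draw $w$ and $C$ as in the proof of Theorem 1. Let $w'$ agree with $w$ on $C$ and equal $1$ elsewhere. Since $w'\ge w$ and the only link leaving $s$ has capacity $1$, Lemma 1 gives $R_t(cap,w')=1$.

The derivation of (4) remains valid for $p=0$, with $Q=1$ and $A\to\beta$. Hence $\mathbb E\,R_t(k,w')\le\beta/(AN)$, which tends to $0$.

Packets are lost only on $C$. The tree links of $C$ have total capacity $d/(N-1)$, and its exit links have expected total rate at most $\beta/A$. Thus

$$\mathbb E\,L(k,w')\le\frac d{N-1}+\frac\beta A\longrightarrow\ln\beta+1.$$

For large $N$, the expectation of $R_t(k,w')+cL(k,w')$ is less than $1$, uniformly in $k$. ■

## IV. Subgraph Construction

We now show that one subgraph meets both lower bounds. We first state the result for general capacities, with the load of each node measured against its own connectivity.

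**Theorem 3.** *Let $u\ge0$ be a vector on the links, let $\lambda_v=\mathrm{mf}_v(u)$, and let $\beta\ge1$. There is a vector $u'$ with $0\le u'\le u$ and $u'(\partial v)\le\beta\lambda_v$ for all $v\in V$ such that the following hold for every $t\in V$.*

*(a) For every $\rho>1$ and every $z\in[1,\rho]^{\mathcal E}$,*

$$\mathrm{mf}_t(uz)-\mathrm{mf}_t(u'z)\le\beta^{-1/(\rho-1)}\big(\mathrm{mf}_t(uz)-\lambda_t\big).$$

*(b) For every $z\in[0,1]^{\mathcal E}$,*

$$\mathrm{mf}_t(uz)-\mathrm{mf}_t(u'z)\le\frac{L(u',z)}{1+\ln\beta}.$$

*If $u$ and $\ln\beta$ are rational, then $u'$ can be computed in polynomial time.*

Taking $\beta=1$ and $z\equiv1$ recovers the fractional flame theorem [6, Theorem 4.1], apart from its statements on integrality and strongly polynomial time. Throughout the proof, $\tau=\ln\beta$.

### A. A Moving Minimum Cut

Fix a nonempty set $T\subseteq V$. We run a process over times $\sigma\in[0,\tau]$ in which the links of the current minimum cut create extra supply at their heads. As the supply grows, the minimum cut moves toward $T$.

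Formally, each node $x\in V$ has a supply $\gamma^T_\sigma(x)\ge0$. Define

$$f^T_\sigma(X)=u(\partial X)+\gamma^T_\sigma(X),\qquad T\subseteq X\subseteq V.$$

Let $F^T_\sigma$ be the minimum of this function. By (2), the minimizers are closed under intersection, so there is a smallest one, $Z^T_\sigma$. The supplies are required to satisfy

$$\gamma^T_\sigma(x)=\int_0^\sigma u\big(\partial Z^T_\xi\cap\partial x\big)\,d\xi. \tag{5}$$

When $T=\{v\}$, we use the superscript $v$. Note that $F^v_0=\lambda_v$.

**Lemma 2.** *Equation (5) has a solution in which $Z^T_\sigma$ is a right-continuous, nonincreasing step function of $\sigma$ with at most $m-1$ values. For this solution,*

$$F^T_\sigma=F^T_0+\int_0^\sigma u(\partial Z^T_\xi)\,d\xi\le e^\sigma F^T_0. \tag{6}$$

*Proof:* We omit the superscript and build the solution in phases. Suppose that a phase starts at time $\sigma_0$ with smallest minimizer $Z$. Put $r(x)=u(\partial Z\cap\partial x)$ and $\gamma_\sigma=\gamma_{\sigma_0}+(\sigma-\sigma_0)r$. Since $r$ vanishes outside $Z$, every feasible $X$ satisfies

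$$f_\sigma(X\cup Z)-f_\sigma(Z)=f_{\sigma_0}(X\cup Z)-f_{\sigma_0}(Z)\ge0.$$

By (2), it follows that $f_\sigma(X)\ge f_\sigma(X\cap Z)$.

At time $\sigma_0$, every feasible proper subset of $Z$ has a strictly larger value than $Z$. Hence $Z$ remains the smallest minimizer until the first time $\sigma_1>\sigma_0$, if any, at which such a subset ties with it. At time $\sigma_1$, the smallest minimizer is a proper subset of $Z$, and the next phase starts. There are thus at most $m-1$ phases.

The function $F_\sigma$ is continuous. Within a phase, its slope is $r(Z)=u(\partial Z)\le F_\sigma$. This gives (6). ■

We use this solution for every $T$. All these processes are defined with the original capacities $u$. The next lemma compares them.

**Lemma 3.** *If $v\in Z^T_\sigma$, then $Z^v_\sigma\subseteq Z^T_\sigma$, and $\gamma^T_\sigma(x)\le\gamma^v_\sigma(x)$ for every $x\in Z^v_\sigma$.*

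*Proof:* By Lemma 2, $v\in Z^T_\xi$ for all $\xi\le\sigma$. Fix $\xi\le\sigma$, and suppose that $Z^v_{\xi'}\subseteq Z^T_{\xi'}$ for all $\xi'<\xi$. This assumption is vacuous for $\xi=0$. We prove both assertions at time $\xi$.

Let $x\in Z^v_\xi$ and $\xi'<\xi$. Then $x\in Z^v_{\xi'}\subseteq Z^T_{\xi'}$, so each link into $x$ that enters $Z^T_{\xi'}$ also enters $Z^v_{\xi'}$. By (5), $\gamma^T_\xi(x)\le\gamma^v_\xi(x)$.

Now put $X=Z^v_\xi$ and $X'=Z^T_\xi$. By (2), the optimality of $X'$, and the inequality just proved,

$$
\begin{aligned}
u(\partial(X\cap X'))-u(\partial X)&\le u(\partial X')-u(\partial(X\cup X'))\\
&\le\gamma^T_\xi(X\setminus X')\le\gamma^v_\xi(X\setminus X').
\end{aligned}
$$

Thus $f^v_\xi(X\cap X')\le f^v_\xi(X)$. Since $v\in X\cap X'$ and $X$ is the smallest minimizer, $X\subseteq X'$.

Both sets are right-continuous step functions of time. If the inclusion failed somewhere in $[0,\sigma]$, it would have a first failure time, which we have just excluded. ■

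Call a link from $x$ to $v\in V$ *inner* if $x\in Z^v_\tau$. If the head $v$ of an inner link lies in $Z^T_\sigma$, then $x\in Z^v_\tau\subseteq Z^v_\sigma\subseteq Z^T_\sigma$. Therefore

$$\text{no inner link enters }Z^T_\sigma,\quad\text{for any }T\text{ and any }\sigma\le\tau. \tag{7}$$

### B. Thinning All Nodes

We reduce only inner links. In this subsection, $Z^T$, $\gamma^T$ and $F^T$ denote the values at time $\tau$.

**Lemma 4.** *There is a vector $u'$ with $0\le u'\le u$ that equals $u$ on all links that are not inner, satisfies $u'(\partial v)\le\beta\lambda_v$ for all $v\in V$, and satisfies*

$$u'(\partial X)+\gamma^T(X)\ge F^T\qquad\text{whenever }\emptyset\ne T\subseteq X\subseteq Z^T. \tag{8}$$

*Proof:* Start with $u'=u$, for which (8) holds by definition. We process each node $v\in V$ once. Its step changes only inner links into $v$, establishes the load bound at $v$, and preserves (8).

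To process $v$, form an auxiliary network from the current $u'$. Merge all nodes outside $Z^v$ into $s$, and add a link of capacity $\gamma^v(x)$ from $s$ to each $x\in Z^v$. The cut with sink side $X$, where $v\in X\subseteq Z^v$, has capacity $u'(\partial X)+\gamma^v(X)$. This is at least $F^v$ by (8), with equality for $X=Z^v$ by (7).

Choose a maximum $s$–$v$ flow $h$ in this network with no flow leaving $v$. It has value $F^v$ and saturates $\partial Z^v$. Let $u''$ equal $h$ on the original links into $v$, and let it equal $u'$ elsewhere. A link into $v$ that is not inner lies in $\partial Z^v$, so it is unchanged. By (6), $u''(\partial v)\le F^v\le\beta\lambda_v$.

The flow $h$ remains feasible when $u'$ is replaced by $u''$, so $Z^v$ is still a minimum cut of the auxiliary network. Consequently, for every $X\subseteq V$ containing $v$,

$$u''(\partial(X\cap Z^v))-u''(\partial Z^v)\ge\gamma^v(Z^v\setminus X). \tag{9}$$

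It remains to verify (8) for $u''$. Let $T\subseteq X\subseteq Z^T$. If $v\notin X$, no link entering $X$ has changed. If $v\in X$, Lemma 3 gives $Z^v\subseteq Z^T$ and $\gamma^v\ge\gamma^T$ on $Z^v$. Using (2) and (9), we obtain

$$
\begin{aligned}
u''(\partial X)+\gamma^T(X)&\ge u''(\partial(X\cup Z^v))+\gamma^v(Z^v\setminus X)+\gamma^T(X)\\
&\ge u'(\partial(X\cup Z^v))+\gamma^T(X\cup Z^v)\\
&\ge F^T.
\end{aligned}
$$

The second line uses the fact that every changed link has both ends in $Z^v$. The third is (8) for $u'$ and the set $X\cup Z^v\subseteq Z^T$. ■

Each step preserves (8) exactly. We derive the throughput guarantee from (8) only once, after all nodes have been thinned. This is why the loss does not grow with $m$.

### C. Throughput of the Thinned Network

*Proof of Theorem 3:* Take $u'$ from Lemma 4, and fix $t\in V$ and $z\ge0$. Put

$$\phi=\mathrm{mf}_t(uz),\qquad\phi'=\mathrm{mf}_t(u'z),\qquad\Delta=\phi-\phi'.$$

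Choose $T$ with $t\in T\subseteq V$ and $(u'z)(\partial T)=\phi'$, and let $\kappa=u'(\partial T)$. We use the process for this set $T$ and omit the superscript.

Divide $\partial Z_\sigma$ into the links whose heads lie in $T$ and the remaining links. Let $q(\sigma)$ and $y(\sigma)$ be their respective total capacities. By (7), each of these links has the same capacity under $u$ and $u'$. The links of the first kind belong to $\partial T$. Define

$$Y(\sigma)=\int_\sigma^\tau y(\xi)\,d\xi,\qquad G(\sigma)=F_\sigma-\gamma_\sigma(T).$$

By (5) and (6), $G(\tau)-G(\sigma)=Y(\sigma)$. Also,

$$G(\sigma)=u(\partial Z_\sigma)+\gamma_\sigma(Z_\sigma\setminus T)\ge q(\sigma)+y(\sigma).$$

Inequality (8) with $X=T$ says that $\kappa\ge G(\tau)$. Hence

$$\kappa\ge q(\sigma)+y(\sigma)+Y(\sigma),\qquad0\le\sigma\le\tau. \tag{10}$$

Since $t\in Z_0$, we have $q(0)+y(0)\ge\lambda_t$, and so

$$\kappa\ge\lambda_t+Y(0). \tag{11}$$

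*Part (a).* Let $1\le z\le\rho$. The links of $\partial T\setminus\partial Z_\sigma$ contribute at least $\kappa-q(\sigma)$ to $\phi'$. The links of $\partial T\cap\partial Z_\sigma$ therefore contribute at most $\phi'-\kappa+q(\sigma)$. Since $t\in Z_\sigma$,

$$\phi\le(uz)(\partial Z_\sigma)\le\phi'-\kappa+q(\sigma)+\rho\,y(\sigma).$$

Combining this with (10) gives

$$\Delta+Y(\sigma)\le(\rho-1)\,y(\sigma).$$

The function $Y$ is continuous and piecewise linear, with derivative $-y$. Hence $(\Delta+Y(\sigma))e^{\sigma/(\rho-1)}$ is nonincreasing. Using $Y(\tau)=0$, then (11), and then $\kappa\le\phi'$, we conclude that

$$\Delta\,\beta^{1/(\rho-1)}\le\Delta+Y(0)\le\Delta+\kappa-\lambda_t\le\phi-\lambda_t.$$

*Part (b).* Let $0\le z\le1$. Now $\phi\le(uz)(\partial Z_\sigma)\le\phi'+y(\sigma)$, so $y(\sigma)\ge\Delta$ for all $\sigma$, and $Y(0)\ge\tau\Delta$. Since $\lambda_t\ge\phi$, inequality (11) yields

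$$L(u',z)\ge\kappa-\phi'\ge\phi+\tau\Delta-\phi'=(1+\ln\beta)\Delta.$$

*Running time.* Only the processes for single nodes need to be computed. Each has at most $m-1$ phases, and finding the end of a phase is a parametric minimum cut problem [10].

Explicitly, in the notation of Lemma 2, start with the trial length $\eta=\tau-\sigma_0$ and compute the smallest minimizer $X$ of $f_{\sigma_0}+\eta r$. If $X$ and $Z$ have the same value, the phase has length $\eta$. Otherwise, replace $\eta$ by

$$\frac{f_{\sigma_0}(X)-f_{\sigma_0}(Z)}{r(Z\setminus X)}$$

and repeat. As $\eta$ decreases, the smallest minimizer can only grow, by (2). If it stays the same, the iteration stops. Thus a phase takes $O(m)$ minimum cut computations, and the whole construction takes $O(m^3)$ max-flow computations.

To bound the sizes of the numbers, scale $u$ to be integral. Apart from the denominator of $\tau$, each phase multiplies the common denominator of the supplies by an integer at most $u(\mathcal E)$. All the supplies therefore have a common denominator of polynomial length. The flows in Lemma 4 can be chosen with this same denominator. ■

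**Corollary 1.** *For every network, every $D>0$ and every $\beta\ge1$, there is a subgraph $k$ with all loads at most $\beta D$ such that, for every $t\in V$,*

$$R_t(k,w)\ge(1-\varepsilon(p,\beta))\min\{D,R_t(cap,w)\}$$

*for all $0<p<1$ and $w\in[p,1]^{\mathcal E}$, and*

$$R_t(k,w)\ge\min\{D,R_t(cap,w)\}-\frac{L(k,w)}{1+\ln\beta}$$

*for all $w\in[0,1]^{\mathcal E}$. Neither $\varepsilon(p,\beta)$ nor $1/(1+\ln\beta)$ can be replaced by a smaller constant valid for all networks. If $cap$, $D$ and $\ln\beta$ are rational, then $k$ can be computed in polynomial time.*

*Proof:* Add a new source, joined to $s$ by a link of capacity $D$ and success probability $1$. Let $u$ be the capacity vector of the enlarged network. Then $\lambda_v\le D$ for every original node $v$, and

$$\mathrm{mf}_t(uw)=\min\{D,R_t(cap,w)\}.$$

Apply Theorem 3, and let $k$ be the restriction of $u'$ to $\mathcal E$. Its loads are at most $\beta D$, and $R_t(k,w)\ge\mathrm{mf}_t(u'w)$.

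For the first bound, use part (a) with $z=w/p$ and $\rho=1/p$. Here $1/(\rho-1)=p/(1-p)$, and $\lambda_t\ge\mathrm{mf}_t(uw)=p\,\mathrm{mf}_t(uz)$. For the second bound, use part (b) with $z=w$. Optimality follows from Theorems 1 and 2. ■

## V. Evaluation of the Trade-off

### A. Required Load

For $0<\varepsilon\le1-p$, solving (1) for $\beta$ gives the smallest load factor with which (3) can be met in every network:

$$\beta=\Big(\frac{1-p}{\varepsilon}\Big)^{(1-p)/p}. \tag{12}$$

Table I lists some values. If no link loses more than 20% of its packets, a load of $2.12D$ comes within 1% of the demand-capped flooding throughput in a network of any size. For fixed $\varepsilon$, the required load grows exponentially in $1/p$ as $p\to0$. By comparison, the load $D/p$ suffices in the easy case of Section II.

TABLE I
LOAD FACTOR $\beta$ FROM (12), ROUNDED

| $p$ | $\varepsilon=5\%$ | $\varepsilon=1\%$ | $\varepsilon=0.1\%$ |
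|---|---|---|---|
| 0.9 | 1.08 | 1.29 | 1.67 |
| 0.8 | 1.41 | 2.11 | 3.76 |
| 0.5 | 10 | 50 | 500 |
| 0.25 | 3375 | $4.2\times10^5$ | $4.2\times10^8$ |

For a single sink, we may reverse all links and exchange $s$ and $t$. The same trade-offs then hold, and are again optimal, for the rate that each node *transmits*.

### B. Cost-Constrained Problems

Let $W\subseteq[p,1]^{\mathcal E}$, and write $\varepsilon=\varepsilon(p,\beta)$. Suppose that a subgraph carries the demand $D$ throughout $W$, as required in the min-cost problem of [4]. Apply Corollary 1 with this subgraph in place of $cap$. The result carries $(1-\varepsilon)D$ throughout $W$ and has all loads at most $\beta D$. Its cost is no greater under any nonnegative link costs.

For the max-throughput problem, suppose that all links have unit cost, and let $R^*$ be the worst-case throughput of flooding over $W$. If the budget satisfies $bgt\ge(m-1)\beta R^*$, take $D=bgt/((m-1)\beta)$. Corollary 1 gives a subgraph within the budget whose worst-case throughput is at least $(1-\varepsilon)R^*$. The construction examines neither $W$ nor $R^*$.

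### C. Comparison with Exact Preservers

Suppose that at most $K$ links of a unit-capacity network fail and the others are lossless. Then $L(k,w)\le K$. By Corollary 1, load $De^{K/\Delta-1}$ preserves flows up to value $D$ within an additive error $\Delta$, for any $0<\Delta\le K$.

For example, when $K=D$, an error of $\varepsilon D$ requires load at most $De^{1/\varepsilon-1}$. Exact preservation can require in-degree of order $D2^D$ [9]. Our subgraph is fractional and approximate, so this bound complements the exact, whole-link construction of [9].

## VI. Conclusions and Future Work

We have determined how closely a fractional coding subgraph of bounded load can approach flooding in directed single-source networks with uncertain loss rates. The answer is independent of the network size. For a given demand and load bound, one subgraph attains the best worst-case guarantee at every level of uncertainty. Table II places the results beside the earlier ones.

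TABLE II
PRESERVING FLOWS UP TO VALUE $D$ FROM ONE SOURCE

| Uncertainty | Subgraph | Load | Throughput lost, at most |
|---|---|---|---|
| None [5], [6] | whole links or fractional | $D$ | $0$ |
| $K$ unit-link failures [9] | whole links | $D2^K$ | $0$ |
| **Success probabilities in $[p,1]$** | fractional | $\beta D$ | fraction $(1-p)\beta^{-p/(1-p)}$ |
| **Packets lost at total rate $L$** | fractional | $\beta D$ | $L/(1+\ln\beta)$ |

Three questions remain open. The first is the corresponding trade-off when each link must be kept whole or removed. The second is whether, for a single sink, the total budget can be much smaller than the sum $(m-1)\beta D$ of the per-node bounds. The third is whether similar guarantees hold in wireless networks, where one transmission reaches several receivers.
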